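# The Probe Complexity of Nash Social Welfare in Adversarial Multi-Agent Bandits

Claude

*Autonomous unpublished manuscript*

## Abstract

We study how much feedback is needed to learn a fair distribution over $K$ arms for $N$ agents when rewards are adversarial. Fairness is measured by Nash social welfare, the geometric mean of the agents' utilities. Regret is known to be linear under bandit feedback and of order $\sqrt T$ under full information. We treat the range in between, where the learner probes $k$ arms per round. For small inverse-polynomial regret per round, $\min\{N^{1/4}\sqrt K,\,K\}$ probes are necessary and sufficient, up to logarithmic factors. This holds whether the learner probes before or after choosing its distribution. Above the threshold, our algorithm needs $\exp(\tilde O(\sqrt N K/k))$ rounds, and we prove a lower bound with the same exponent. Exactly sublinear regret is much more expensive. It requires all $K$ probes if the learner chooses first, and at least $K-1$ if it probes first and $N\ge3$.

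## 1 Introduction

In a multi-agent multi-armed bandit (MA-MAB), one decision serves $N$ agents who value $K$ arms differently. The learner picks a distribution over arms in every round, and each agent receives its expected reward under that distribution. For instance, a content platform divides exposure among items (arms) on behalf of user groups (agents) whose interests change daily.

Maximizing the sum of utilities can leave some groups with nothing. Nash social welfare (NSW) guards against this, and it can be learned from bandit feedback when rewards are i.i.d. (Hossain, Micha, and Shah 2021; Jones, Nguyen, and Nguyen 2023).

Adversarial rewards are different. Zhang, Deo-Campo Vuong, and Luo (2024) proved that bandit feedback then forces linear regret, whereas observing all arms gives regret $O(\sqrt{KT\log T})$. A platform can usually test several items per round, but not its whole catalogue. To our knowledge, no guarantee or impossibility result was known for such intermediate feedback.

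We determine how many probes are needed. The difficulty is that a single agent with no useful arm makes the welfare zero, and a few probes cannot show whether this has happened. The learner therefore cannot tell which rounds matter.

Our contributions are the following.

(1) We give an algorithm whose average regret falls to $\varepsilon$ with $\tilde O(N^{1/4}\sqrt K)$ probes per round. The dependence on $1/\varepsilon$ is logarithmic (Theorem 1).

(2) We prove a matching lower bound on the number of probes, even for learners that probe adaptively before they decide (Theorem 2 and Corollary 1).

(3) We show that the algorithm's horizon $\exp(\tilde O(\sqrt NK/k))$ has the optimal exponent, up to logarithmic factors, for $k\le cK/\ln^2K$. For learners that probe first, we prove this when $N\ge\ln K$ (Theorem 2).

(4) We show that sublinear regret requires every arm to be probed. Probing first saves at most one probe when $N\ge3$ (Theorem 3).

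## 2 Related Work

Hossain, Micha, and Shah (2021) and Jones, Nguyen, and Nguyen (2023) study the product of utilities under stochastic rewards. Our objective and benchmark are those of Zhang, Deo-Campo Vuong, and Luo (2024), the closest earlier work. Their impossibility proof uses two environments in which each single arm has the same law. We need environments that agree on every $k$ arms.

With one agent, extra observations only improve a regret that is already sublinear (Seldin et al. 2014). Probing before playing was studied by Zuo, Zhang, and Joe-Wong (2020), and it can make single-agent regret bounded (Bhaskara et al. 2023; Guan 2026). We take the definition of a multi-agent probe, which reveals one arm's current reward for every agent, from Xu et al. (2025), who consider i.i.d. rewards. In linear prediction from a few attributes per example (Hazan and Koren 2012), Bullins, Hazan, and Koren (2016) showed that limited observation can cap the attainable accuracy.

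Our techniques draw on polynomial approximation. The expression $N^{1/4}\sqrt K$ appears in Sherstov's (2018) bound on the approximate degree of surjectivity, and our estimator follows his two-level expansion. Its inner level is the smoothed Good–Toulmin estimator of Orlitsky, Suresh, and Wu (2016). Our hard instance has the two-level form used by Bun, Kothari, and Thaler (2018) for surjectivity, with moment-matched priors in the style of Wu and Yang (2019). The passage from approximate to exact agreement of marginals follows an idea from bounded indistinguishability (Bogdanov et al. 2016). We prove the versions that we need.

## 3 Problem Formulation

### Agents, Arms, and Rewards

There are $N\ge2$ agents and $K\ge2$ arms. Before play, an adversary fixes matrices $u_1,\dots,u_T\in[0,1]^{K\times N}$. Entry $(i,j)$ is the reward of agent $j$ from arm $i$. Probing arm $i$ in round $t$ reveals row $i$ of $u_t$.

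### Fairness Objective

Let $\Delta_K$ be the probability simplex. For $p\in\mathbb R_+^K$ with $\sum_ip_i\le1$, define

$$s_j=\sum_ip_iu_{ij},\qquad F_u(p)=\prod_{j=1}^Ns_j^{1/N}.$$

The function $F_u$ takes values in $[0,1]$. It is concave, nondecreasing, and homogeneous of degree one.

### Decision Problem

In each round the learner probes at most $k$ arms, possibly adaptively, where $1\le k\le K$. It selects $p_t\in\Delta_K$ and earns $F_{u_t}(p_t)$. Probes are its only feedback. There are two protocols.

**Commit-First:** The learner selects $p_t$ and then probes. Bandit feedback is a special case with $k=1$, and $k=K$ is full information.

**Probe-First:** The learner probes and then selects $p_t$. Every commit-first guarantee also holds here.

### Regret and Probe Complexity

The regret is

$$\mathrm{Reg}_T=\max_{p\in\Delta_K}\sum_{t=1}^TF_{u_t}(p)-\mathbb E\sum_{t=1}^TF_{u_t}(p_t).$$

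Let $\mathrm{Reg}_T^*(k)$ be its minimax value in the given protocol. The *probe complexity* is

$$k^*(\varepsilon)=\min\Big\{k\ge1:\ \limsup_{T\to\infty}\mathrm{Reg}^*_T(k)/T\le\varepsilon\Big\}.$$

Zhang, Deo-Campo Vuong, and Luo (2024) proved $\mathrm{Reg}_T^*(K)=O(\sqrt{KT\log T})$, so $k^*(\varepsilon)\le k^*(0)\le K$. Throughout, $c$ and $C$ denote positive absolute constants. All proofs of lemmas and theorems are in the Appendix.

## 4 The Single-Round Setting

We first fix $u$, $p$, and an accuracy $\beta\in(0,1/2)$, and estimate $F_u(p)$ with small bias.

### Welfare as a Coverage Probability

Draw independent $\theta_1,\dots,\theta_N$ with $\Pr(\theta_j>x)=(\beta^2/x)^{1/N}$ for $x\ge\beta^2$. Link arm $i$ to agent $j$ independently with probability $1-e^{-\theta_jp_iu_{ij}}$. The links of an arm can be sampled as soon as that arm is probed. Let $Z$ count the agents with no link.

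**Lemma 1 (Coverage).** *Let $A=\beta^{-2}\Gamma(1-1/N)^{-N}$. Then $A\le\beta^{-2}$ and*
$$|F_u(p)-A\Pr(Z=0)|\le2\beta.$$

### Polynomial Expansion

Let $D=\lceil\frac12\sqrt N\ln(2/\beta^3)\rceil$ and $D'=\min\{D,N\}$. With $\mathsf T_D$ the Chebyshev polynomial of degree $D$, put

$$P(z)=\mathsf T_D\Big(\frac{N+1-2z}{N-1}\Big)\Big/\mathsf T_D\Big(\frac{N+1}{N-1}\Big),\qquad c_r=\sum_{z=0}^r(-1)^{r-z}\binom rzP(z).$$

The value $P(Z)$ approximates $\mathbf 1\{Z=0\}$. Newton's formula gives

$$P(Z)=\sum_{r=0}^{D'}c_r\binom Zr=\sum_{J\subseteq[N],\,|J|\le D'}c_{|J|}\,\mathbf 1\{\text{no arm is linked to }J\}.\tag{1}$$

### Testing for Unseen Links

Each indicator in (1) asks whether a set of arms is empty. We answer from a random sample of arms. Set

$$W=(4N)^D,\qquad R=2\ln(W/\beta^3),\qquad q=\frac k{2K}.$$

For $Y\sim\mathrm{Poisson}(R)$, define $h(x)=\big(-\frac{1-q}q\big)^x\Pr(Y\ge x)$ on the nonnegative integers.

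**Lemma 2 (Smoothed Emptiness Test).** *We have $|h|\le e^{R/q}$. For every integer $t\ge0$,*
$$\big|\mathbb E\,h(\mathrm{Bin}(t,q))-\mathbf 1\{t=0\}\big|\le e^{-R/2}.$$

Let $S$ contain each arm independently with probability $q$. We probe $S$ if $|S|\le k$, and probe nothing otherwise.

**Algorithm 1: Welfare Estimate $\widehat F(p)$**

1. If $|S|>k$, return $0$.
2. Draw $\theta_1,\dots,\theta_N$ and the links of the arms in $S$.
3. Draw $r$ uniformly from $\{0,\dots,D'\}$, and then a uniform set $J$ of $r$ agents.
4. Let $X$ count the arms in $S$ that are linked to an agent of $J$.
5. Return $A(D'+1)\binom Nrc_r\,h(X)$.

**Lemma 3 (Accuracy of the Estimate).** *If $k^2\ge36RK$, then*
$$|\widehat F(p)|\le H:=e^{3RK/k}\qquad\text{and}\qquad|\mathbb E\widehat F(p)-F_u(p)|\le5\beta.$$

## 5 The Online Setting

Algorithm 2 feeds finite differences of these estimates to exponential weights. Given $\varepsilon\in(0,1)$, set

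$$\varepsilon_1=\frac\varepsilon5,\qquad\eta=\frac{\varepsilon_1^3}{4K^2},\qquad\beta=\frac{\varepsilon_1\eta}{10},\qquad G=\frac{2H}\eta.$$

**Algorithm 2: Online NSW Maximization with Random Probes**

1. Let $x_1$ be uniform. For $t=1,\dots,T$, execute lines 2–5.
2. Select $p_t=(1-\varepsilon_1)x_t+(\varepsilon_1/K)\mathbf 1$.
3. Draw a fresh set $S$, and probe it if $|S|\le k$.
4. For each arm $i$, set $g_{t,i}=\big(\widehat F(p_t)-\widehat F(p_t-\eta e_i)\big)/\eta$.
5. Set $x_{t+1,i}\propto x_{t,i}\exp\big(g_{t,i}\sqrt{2\ln K/T}\,/\,G\big)$.

**Selection (Line 2).** Mixing with the uniform distribution keeps $p_t$ in a region where welfare is smooth.

**Probing and Update (Lines 3–5).** All calls to Algorithm 1 in a round share the same probes. A round takes $\mathrm{poly}(N,K,\log(1/\varepsilon))$ arithmetic operations.

**Theorem 1.** *Let $\ell=\ln N\cdot\ln(K/\varepsilon)$. If $k\ge CN^{1/4}\sqrt{K\ell}$, then Algorithm 2, which is commit-first, satisfies*
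$$\mathrm{Reg}_T\le\varepsilon T+\exp\big(C\ell\sqrt N\,K/k\big)\sqrt T.$$

## 6 Lower Bound Analysis

### Indistinguishable Environments

A *one-round policy* is a probing rule together with a choice of distribution, made in the order that the protocol requires. Its *transcript* lists the probed arms and their rows.

Let $\mathcal D_+$ and $\mathcal D_-$ be finitely supported laws on reward matrices. Let $V$ be the largest expected welfare of a one-round policy under $(\mathcal D_++\mathcal D_-)/2$. For $p_+,p_-\in\Delta_K$, define

$$\mathsf{gap}=\tfrac12\sum_{\omega=\pm}\mathbb E_{u\sim\mathcal D_\omega}F_u(p_\omega)-V.$$

**Lemma 4 (Two Environments).** *Suppose that, for every probing rule, the laws of the transcript under $\mathcal D_+$ and $\mathcal D_-$ are within total variation $\delta$. Then $\mathrm{Reg}^*_T(k)\ge T(\mathsf{gap}-T\delta)$. If the two laws agree on every $k$ rows, one may take $\delta=0$.*

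### Matching Moments and Marginals

**Lemma 5 (Moment Matching).** *Let $\gamma\in(0,1/2)$, let $d\ge1$ be an integer, and let $0<\lambda_0\le\gamma\Lambda/(8d^2)$. There are finitely supported laws $\psi_0$ on $\{0\}\cup[\lambda_0,\Lambda]$ and $\psi_1$ on $[\lambda_0,\Lambda]$ such that:*

- *their moments of orders $1,\dots,d$ agree;*
- *$\psi_0(\{0\})\ge1-\gamma$ and $\psi_1(\{\lambda_0\})\ge1-\gamma$;*
- *their common mean is at most $2\lambda_0$.*

**Lemma 6 (Exact Marginals).** *Let $Q_0,Q_1$ be laws on $\{0,1\}^{K\times n}$ whose marginals on any $k$ rows are within $\ell_1$ distance $\delta$. There are laws $Q_0',Q_1'$ that agree on every $k$ rows, with $Q_b'$ within total variation $(3K)^k\delta$ of $Q_b$.*

### Main Lower Bounds

Write $L=\ln K$ and

$$\varepsilon_0=\frac{K^{-2/N}}{120L}.$$

This is always at least $1/(120KL)$, and it is of order $1/\ln K$ when $N\ge\ln K$.

**Theorem 2.** *Assume $k\le cK/L^2$ in the commit-first protocol, or $k\le cK^{1-1/N}/L^2$ in the probe-first protocol. Then*
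$$\mathrm{Reg}_T^*(k)\ge\varepsilon_0T\qquad\text{for all }T\le\exp\Big(\frac{c\sqrt NK}{kL^{3/2}}\Big).$$
*If also $k\le cN^{1/4}\sqrt K/L^{5/4}$, the same bound holds for every $T$.*

**Corollary 1.** *In both protocols, for all $N,K\ge2$ and $0<\varepsilon<\varepsilon_0$,*
$$\frac c{L^3}\min\{N^{1/4}\sqrt K,K\}\ \le\ k^*(\varepsilon)\ \le\ C\ln(K/\varepsilon)\min\{N^{1/4}\sqrt K,K\}.$$

For the upper bound, use Theorem 1 when $N\le K^2$, together with $k^*\le K$. For the lower bound, note that $K^{1-1/N}\ge K/e$ when $N\ge L$. Otherwise $K^{1-1/N}\ge\sqrt K\ge N^{1/4}\sqrt K/L^{1/4}$. So Theorem 2 applies in either case.

For example, $K$ agents and $K$ arms need $\tilde\Theta(K^{3/4})$ probes. By Theorem 1, the limiting average regret decays rapidly beyond the threshold. Our last result shows that it nevertheless stays positive.

**Theorem 3.** *(a) In the commit-first protocol, $k^*(0)=K$ for all $N\ge2$. (b) In the probe-first protocol, $k^*(0)\ge K-1$ for all $N\ge3$.*

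## 7 Conclusion

Small adversarial NSW regret needs about $N^{1/4}\sqrt K$ probes per round, capped at $K$. Seeing the probes before deciding does not move this threshold by more than logarithmic factors. Using far fewer than $K$ probes is possible, but only over very long horizons.

Our bounds leave logarithmic gaps, and they do not determine $k^*(\varepsilon)$ for $\varepsilon\ge\varepsilon_0$. For exactly sublinear regret in the probe-first protocol, the case of two agents and the case $k=K-1$ remain open.

## Appendix

### A. Single-Round Setting

**Proof of Lemma 1.** Let $\alpha=1/N\le1/2$, so that $\Gamma(1-\alpha)\ge1$. For $s\in[0,1]$,

$$s^\alpha=\frac\alpha{\Gamma(1-\alpha)}\int_0^\infty(1-e^{-\theta s})\,\theta^{-1-\alpha}\,d\theta.\tag{2}$$

Since $1-e^{-\theta s}\le\theta$, the range $\theta<\beta^2$ contributes at most $\alpha\beta^{2(1-\alpha)}/(1-\alpha)\le2\beta/N$. The remaining range contributes $y(s)=A^{1/N}\,\mathbb E(1-e^{-\theta_1s})$, which lies in $[0,1]$. Hence

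$$\Big|\prod_js_j^\alpha-\prod_jy(s_j)\Big|\le2\beta.$$

Given $\theta_j$, agent $j$ has no link with probability $e^{-\theta_js_j}$. The agents are independent, so $\prod_jy(s_j)=A\Pr(Z=0)$. ∎

**Proof of Lemma 2.** Let $\tau=(1-q)/q\ge1$. Markov's inequality gives $|h(x)|\le\mathbb E\tau^Y=e^{R(\tau-1)}\le e^{R/q}$.

For $t=0$, the expectation is $h(0)=1$. For $t\ge1$, it equals

$$(1-q)^t\,\mathbb E\sum_{x\le Y}(-1)^x\binom tx=(1-q)^t\,\mathbb E\Big[(-1)^Y\binom{t-1}Y\Big]=(1-q)^te^{-R}\,\mathsf L_{t-1}(R).$$

Here $\mathsf L_n(x)=\sum_y\binom ny(-x)^y/y!$ is the Laguerre polynomial. It satisfies $|\mathsf L_n(x)|\le e^{x/2}$ for all $n\ge0$ and $x\ge0$ (Szegő 1975, (7.21.3)). ∎

**Proof of Lemma 3.**

*Step 1: The polynomial.* We have $P(0)=1$ and

$$\mathsf T_D\Big(\frac{N+1}{N-1}\Big)\ge\frac12\Big(\frac{\sqrt N+1}{\sqrt N-1}\Big)^D\ge\frac12e^{2D/\sqrt N}\ge\beta^{-3}.$$

So $|P|\le\beta^3$ on $[1,N]$. It follows that $|c_r|\le2^r$ and $(D'+1)\binom Nr|c_r|\le W$ for $r\le D'$.

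*Step 2: The estimate without the budget.* Let $\widetilde F$ be the output when $S$ is always probed and line 1 is omitted. By Lemma 2,

$$|\widetilde F|\le\beta^{-2}We^{R/q}\le e^{R/2+2RK/k}\le H.$$

For the analysis, draw the links of all arms. Given the links and $J$, we have $X\sim\mathrm{Bin}(t,q)$, where $t$ counts all arms linked to $J$. Lemma 2 and (1) give

$$|\mathbb E\widetilde F-A\,\mathbb EP(Z)|\le AWe^{-R/2}\le\beta.$$

Step 1 gives $A|\mathbb EP(Z)-\Pr(Z=0)|\le\beta$. With Lemma 1, the bias of $\widetilde F$ is at most $4\beta$.

*Step 3: The budget.* Since $\mathbb E|S|=k/2$, a Chernoff bound gives $\Pr(|S|>k)\le e^{-k/6}$. The hypothesis says that $k/6\ge6RK/k$. So line 1 changes the expectation by at most $He^{-k/6}\le e^{-3RK/k}\le\beta$. ∎

### B. Online Setting

**Proof of Theorem 1.** Our choice of $\beta$ gives $R=O(\ell\sqrt N)$, so Lemma 3 applies when $C$ is large. Write $F=F_{u_t}$.

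If some column of $u_t$ is zero, then $F\equiv0$. Otherwise, put $r_j=u_{t,ij}/s_j\le1/p_i$. Differentiating twice gives

$$\partial_i^2F=F\cdot\Big[\Big(\frac1N\sum_jr_j\Big)^2-\frac1N\sum_jr_j^2\Big].$$

Between $p_t-\eta e_i$ and $p_t$ we have $p_i\ge\varepsilon_1/(2K)$, so $|\partial_i^2F|\le4K^2/\varepsilon_1^2$. Let $\mathbb E_t$ condition on earlier rounds. In both cases,

$$|\mathbb E_tg_{t,i}-\partial_iF(p_t)|\le\frac{10\beta}\eta+\frac{4K^2\eta}{\varepsilon_1^2}=2\varepsilon_1.$$

Let $p^*$ be the best fixed distribution, and let $p^\circ=(1-\varepsilon_1)p^*+(\varepsilon_1/K)\mathbf 1$. Monotonicity and homogeneity give $F(p^\circ)\ge F(p^*)-\varepsilon_1$. By concavity,

$$F(p^*)-F(p_t)\le\varepsilon_1+(1-\varepsilon_1)\langle\nabla F(p_t),p^*-x_t\rangle\le5\varepsilon_1+(1-\varepsilon_1)\,\mathbb E_t\langle g_t,p^*-x_t\rangle.$$

For gains in $[-G,G]$, the update in line 5 guarantees $\sum_t\langle g_t,p^*-x_t\rangle\le G\sqrt{2T\ln K}$ (Cesa-Bianchi and Lugosi 2006, Theorem 2.2). Sum over $t$, and note that $G\sqrt{2\ln K}\le\exp(C\ell\sqrt NK/k)$. ∎

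### C. Lower Bounds

**Proof of Lemma 4.** Draw $\omega$ uniformly, and then draw the matrices i.i.d. from $\mathcal D_\omega$. Couple the two environments round by round. The laws of the history before round $t$, including the learner's random seed, are then within total variation $(t-1)\delta$.

Replacing one of these laws by the other changes the expected welfare in round $t$ by at most $(t-1)\delta$. After the replacement, the round's policy is independent of $\omega$, so it earns at most $V$. Comparing with $p_\omega$ and summing over rounds gives the bound on average, and hence for some fixed sequence.

For a deterministic rule, the probability of a transcript is the probability that at most $k$ specified rows take specified values. This proves the last claim. ∎

**Proof of Lemma 5.** By scaling, assume $\Lambda=1$. Let $\lambda_1=1/(4d^2)$. Let $y_0,\dots,y_d$ be the extremal points of $\mathsf T_d$ after transporting it to $[\lambda_1,1]$.

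Lagrange interpolation gives weights $\nu_i$ with $f(\lambda_0)=\sum_i\nu_if(y_i)$ for every polynomial $f$ of degree at most $d$. Since $\lambda_0<\lambda_1$, these weights alternate in sign. Applying the formula to the transported Chebyshev polynomial yields

$$\sum_i|\nu_i|\le\mathsf T_d\Big(\frac{1+\lambda_1}{1-\lambda_1}\Big)=\cosh\Big(2d\operatorname{artanh}\frac1{2d}\Big)\le\cosh(\ln3)<2.$$

Now apply the formula to $(f(y)-f(0))/y$. It shows that the signed measure

$$\delta_{\lambda_0}-\delta_0-\sum_i\nu_i\frac{\lambda_0}{y_i}(\delta_{y_i}-\delta_0)$$

annihilates every polynomial of degree at most $d$.

Its atoms at the $y_i$ have total absolute mass at most $2\lambda_0/\lambda_1\le\gamma$, and absolute first moment at most $2\lambda_0$. In particular, its atom at $0$ is negative. Its positive and negative parts have equal mass, which lies in $[1,1+\gamma]$. Normalize them to obtain $\psi_1$ and $\psi_0$, respectively. The stated bounds follow, with the common mean computed from $\psi_0$. ∎

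**Proof of Lemma 6.** Let $\Pi_i$ act on signed measures by setting row $i$ to zero. These operators are commuting idempotents of $\ell_1$ norm one. For $\nu=Q_1-Q_0$, write

$$\nu=\sum_{S\subseteq[K]}\nu_S,\qquad\nu_S=\prod_{i\in S}(I-\Pi_i)\prod_{i\notin S}\Pi_i\,\nu.$$

Every $\nu_S$ has total mass zero. Its marginal vanishes on any set of rows that does not contain $S$. If $|S|\le k$, then $\|\nu_S\|_1\le2^{|S|}\delta$.

So $e=\sum_{|S|\le k}\nu_S$ satisfies $\|e\|_1\le(3K)^k\delta$, and all $k$-row marginals of $\nu-e$ vanish. Let $e_+$ and $e_-$ be the positive and negative parts of $e$, each of mass $\zeta=\|e\|_1/2$. Take

$$Q_1'=\frac{Q_1+e_-}{1+\zeta},\qquad Q_0'=\frac{Q_0+e_+}{1+\zeta}.\qquad∎$$

**Proof of Theorem 2.** Since $k\ge1$, taking $c$ small forces $K$ to be large. We may assume that $K$ is even. Otherwise, give one arm zero reward for everyone and use the remaining $K-1$ arms.

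*Step 1: The agents.* Set

$$m=\Big\lceil\frac N{2L}\Big\rceil\le\frac N2,\qquad a=\frac mN,\qquad n=\min\{m,K^2\}.$$

Then $a\ge1/(2L)$ and $K^a\le\sqrt e\,K^{1/N}$. There are three kinds of agents.

- The $m$ *target* agents get reward $1$ from one common arm $z$, and $0$ from the other arms.
- The $n$ *gate* agents have the random binary rewards defined in Step 2.
- All remaining agents get reward $1$ from every arm.

The target agents determine which distributions are good. The gates determine whether the round counts.

*Step 2: The gates.* Put $\gamma=10^{-5}$, $\lambda_0=10^5L/K$, and $c_1=10^{-10}/96$. Let

$$d=\min\Big\{k,\Big\lfloor\frac{c_1K}{kL}\Big\rfloor\Big\}\ge1,\qquad\Lambda=\frac d{12k}.$$

Then $\lambda_0\le\gamma\Lambda/(8d^2)$, so Lemma 5 supplies $\psi_0$ and $\psi_1$.

Next let $d'=\lfloor\sqrt{\gamma n/80}\rfloor$. If $d'\ge1$, apply Lemma 5 again, with degree $d'$ and with $10/n$ and $1$ in place of $\lambda_0$ and $\Lambda$. This gives laws $\chi_0,\chi_1$ on $[0,1]$ with $d'$ matching moments, labelled so that

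$$\chi_1(\{0\})\ge1-\gamma,\qquad\chi_0(\{10/n\})\ge1-\gamma.$$

If $d'=0$, let $\chi_1$ and $\chi_0$ be the point masses at $0$ and $1$, respectively.

For $b\in\{0,1\}$, define the law $Q_b$ of the gate rewards in three stages.

1. Draw $\pi\sim\chi_b$.
2. Each gate $j$ independently draws $\lambda_j\sim(1-\pi)\psi_1+\pi\psi_0$.
3. Each reward of gate $j$ is an independent $\mathrm{Bernoulli}(\lambda_j)$ variable.

Split the arms into halves labelled $+$ and $-$. Under $\mathcal D_\omega$, draw $b$ uniformly and draw the gates from $Q_b$. Draw $z$ uniformly from half $\omega$ if $b=1$, and from the other half if $b=0$. Let $p_\omega$ equal $3/(2K)$ on half $\omega$ and $1/(2K)$ elsewhere.

*Step 3: Closeness of the transcripts.* Let $M_0$ and $M_1$ be the laws of $k$ conditionally independent $\mathrm{Bernoulli}(\lambda)$ bits, for $\lambda\sim\psi_0$ and $\lambda\sim\psi_1$. Expand the product law in powers of $\lambda$. The coefficient of $\lambda^r$ has $\ell_1$ norm at most $\binom kr2^r$, and the terms with $r\le d$ cancel. Therefore

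$$\|M_0-M_1\|_1\le\sum_{d<r\le k}\Big(\frac{2ek\Lambda}r\Big)^r\le\sum_{d<r\le k}2^{-r}\le2^{-\lfloor c_1K/(kL)\rfloor}.$$

The sums are empty when $d=k$. Since $n\le K^2$ and $K/(kL)\ge L/c$, we obtain $n\|M_0-M_1\|_1\le e^{-c_1K/(2kL)}\le1/2$.

The marginal of $Q_b$ on $k$ rows is $\mathbb E_{\pi\sim\chi_b}(M_1+\pi(M_0-M_1))^{\otimes n}$. Expand it in powers of $\pi$. The terms of degree at most $d'$ cancel, so the two marginals have $\ell_1$ distance at most

$$\sum_{r>d'}\big(n\|M_0-M_1\|_1\big)^r\le2e^{-E},\qquad E=\frac{c_2\sqrt nK}{kL},\tag{3}$$

where $c_2=\frac12c_1\sqrt{\gamma/80}$.

In either environment, $z$ is uniform on $[K]$. Given $\omega$ and $z$, the bit $b$ is fixed and the gate rows are exchangeable. Exchangeable rows read at adaptively chosen distinct positions have the same joint law as the first rows. So (3) also bounds the total variation distance between transcripts.

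*Step 4: The comparator's welfare.* Let $\mu_i=\mathbb E_{\psi_i}\lambda^{1/N}$. Then $\mu_1\ge\lambda_0^{1/N}\ge K^{-1/N}$. By Hölder's inequality,

$$\mu_0\le\gamma^{1-1/N}(2\lambda_0)^{1/N}\le\sqrt{2\gamma}\,\mu_1\le\mu_1/100.$$

Write $\mu(\pi)=(1-\pi)\mu_1+\pi\mu_0$ and $w_b=\mathbb E_{\chi_b}(\mu(\pi)/\mu_1)^n$. We have $w_1\ge1-\gamma$. We also have $w_0\le0.01$: this is immediate if $d'=0$, and otherwise $w_0\le\gamma+e^{-9.9}$. Define

$$U=K^{-a}\mu_1^n\,\frac{w_0+w_1}2\ \ge\ \frac{K^{-2a}}3\ \ge\ \frac{K^{-2/N}}9.$$

Condition on the $\lambda_j$. Under $p_\omega$, the utility of gate $j$ is a sum of independent terms in $[0,3/(2K)]$, with total mean $\lambda_j$. Either $\lambda_j=0$ or $\lambda_j\ge\lambda_0$. By a Chernoff bound, this utility falls below $0.99\lambda_j$ with probability at most $K^{-3}$. A union bound over the gates gives

$$\mathbb E_{\mathcal D_\omega}F_u(p_\omega)\ge U\Big(1-\frac1K\Big)0.99^a\,\frac{w_1(3/2)^a+w_0(1/2)^a}{w_0+w_1}\ge Ue^{0.35a}.\tag{4}$$

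For the last step, Jensen's inequality and $w_0/(w_0+w_1)\le0.02$ bound the fraction below by $e^{0.38a}$. Also $1-1/K\ge e^{-0.01a}$ for large $K$.

*Step 5: The learner's welfare.* Under $(\mathcal D_++\mathcal D_-)/2$, the arm $z$ is uniform and independent of the gates. Reveal all $\lambda_j$ to the policy, which can only help it. In the commit-first protocol, independence and Jensen's inequality bound its conditional welfare by $K^{-a}\prod_j\lambda_j^{1/N}$. Hence $V\le U$.

In the probe-first protocol, we may assume that the policy is deterministic and probes exactly $k$ distinct arms. Call a column *found* if a probed arm has reward $1$ in it. Given the transcript, the gate columns and $z$ remain independent. Their expected factors in the welfare are bounded as follows.

- A found column contributes at most $1$.
- An unfound gate $j$ contributes at most $\lambda_j^{1/N}$, by Jensen's inequality.
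- If $z$ is unfound, the target agents together contribute at most $(K-k)^{-a}$.

By exchangeability, the events of finding gate $j$ and of finding $z$ are mutually independent. Their probabilities are at most $k\lambda_j$ and $k/K$. Now use $1-\lambda^{1/N}\le L/N$ for $\lambda\ge\lambda_0$, and $1-(K-k)^{-a}\le aL$. The conditional welfare is at most

$$\Big[(K-k)^{-a}+\frac{kaL}K\Big]\prod_{j=1}^n\Big[\lambda_j^{1/N}+\frac{k\lambda_jL}N\Big].$$

Put $\vartheta=2k\lambda_0LK^{1/N}\le2\cdot10^5c$. The first bracket is at most

$$K^{-a}\big(e^{2ak/K}+2aLkK^{1/N-1}\big)\le K^{-a}e^{\vartheta a}.$$

Given $\pi$, the $\lambda_j$ are independent with mean at most $2\lambda_0$. So the product has expectation at most

$$\big(\mu(\pi)+\vartheta\mu_1/N\big)^n\le\mu(\pi)^n+\mu_1^n(e^{\vartheta a}-1),$$

where we used $\mu(\pi)\le\mu_1$ and $n/N\le a$. Averaging over $\pi$ and using $(w_0+w_1)/2\ge1/3$ gives $V\le Ue^{4\vartheta a}\le Ue^{0.05a}$.

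Together with (4), this shows that in both protocols

$$\mathsf{gap}\ge0.3\,aU\ge\frac{K^{-2/N}}{60L}=2\varepsilon_0.$$

*Step 6: The two horizons.* We have $E\ge c_2L/c$ and $\varepsilon_0\ge1/(120KL)$. Hence $4e^{-E/2}\le\varepsilon_0$ for small $c$. Lemma 4 and (3) now give regret at least $\varepsilon_0T$ whenever $T\le e^{E/2}$.

Suppose in addition that $4kL\le E$. Replace $Q_0,Q_1$ by the laws from Lemma 6. The environments then agree on every $k$ rows. The value of $\mathsf{gap}$ decreases by at most

$$2(3K)^k\cdot2e^{-E}\le4e^{2kL-E}\le\varepsilon_0.$$

Lemma 4 gives regret at least $\varepsilon_0T$ for every $T$.

If $n=K^2$, then $4kL\le E$ already follows from $k\le cK/L^2$, and both claims hold. Otherwise $n\ge N/(2L)$, so $E\ge c_2\sqrt NK/(\sqrt2\,kL^{3/2})$. This gives the first claim. It also shows that $k\le cN^{1/4}\sqrt K/L^{5/4}$ implies $4kL\le E$, which gives the second. ∎

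**Proof of Theorem 3(a).** Let $k=K-1$ and $\alpha=1/N$. Give agent 1 a reward vector $x\in\{0,1\}^K$, and give all other agents reward $1$ from every arm.

Let $P_+$ and $P_-$ be uniform on the vectors of even and odd weight. They agree on any $K-1$ coordinates. Put $f_\pm(p)=\mathbb E_{P_\pm}\langle p,x\rangle^\alpha$. By (2),

$$f_+(p)-f_-(p)=-\frac{2^{1-K}\alpha}{\Gamma(1-\alpha)}\int_0^\infty\prod_i(1-e^{-\theta p_i})\,\theta^{-1-\alpha}\,d\theta.$$

This continuous function is negative inside the simplex and zero on its boundary. So at some interior point $p^0$, it has positive derivative along some $v$ with $\sum_iv_i=0$.

Choose $w_i\ge0$ so that all partial derivatives of

$$f(p)=\tfrac12\big(f_+(p)+f_-(p)\big)+\sum_iw_ip_i^\alpha$$

are equal at $p^0$. By concavity, $p^0$ maximizes $f$ on $\Delta_K$.

Let $\mathcal D_\pm$ be proportional to $P_\pm+\sum_iw_i\delta_{e_i}$. These laws agree on every $k$ rows, and $p^0$ is an optimal commit-first policy for their average. The expected welfare under $\mathcal D_\pm$ has positive derivative at $p^0$ along $\pm v$. So $p_\pm=p^0\pm\zeta v$ gives $\mathsf{gap}>0$ for small $\zeta>0$. Lemma 4 completes the proof. ∎

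**Proof of Theorem 3(b).** We may assume $K\ge3$ and $k=K-2$. It suffices to consider deterministic one-round policies that probe exactly $k$ arms. Constants in this proof may depend on $N$ and $K$.

Let $p$ be uniform. Choose $v$ with distinct nonzero entries such that $\sum_iv_i=0$ and $p\pm v\in\Delta_K$. On any two coordinates, $p$ and $v$ are linearly independent. Our comparators are $p_\pm=p\pm v$.

Agents $4,\dots,N$ always get reward $1$. For a small vector $x\in\mathbb R^K$, let $u(x)$ give the first three agents the rewards $\frac12(1+x_i,\,1-x_i,\,1)$ from arm $i$. Then

$$F_{u(x)}(q)=\varphi(\langle q,x\rangle),\qquad\varphi(s)=\big((1-s^2)/8\big)^{1/N}.$$

*Step 1: Decoys restrict the policy.* Fix a set $S$ of $K-2$ arms and values $x_S$. Every $q\in\Delta_K$ has a unique expression $q=\alpha p+\sigma v+r$ with $r$ supported on $S$. Here $\sigma=O(1)$ and $\sum_ir_i=1-\alpha$. Call $q$ *safe* for $(S,x_S)$ if $\alpha=1$ and $\langle r,x\rangle=0$. In that case,

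$$\langle q,x\rangle=\langle p,x\rangle+\sigma\langle v,x\rangle.\tag{5}$$

We construct a *decoy* matrix $u'$ that agrees with $u(x)$ on $S$. It will have $p_+$ and $p_-$ as maximizers, and all its maximizers will be safe. We describe only its first three columns.

Take $y\ne1$ near $1$. Set $\lambda=(2y,\,2y,\,6-4y)$ and $s^*=(1/\lambda_1,1/\lambda_2,1/\lambda_3)$. Determine the two rows outside $S$ from the equations

$$u'^\top p=s^*,\qquad u'^\top v=0.$$

At $x=0$ and $y=1$, both rows equal $(\frac12,\frac12,\frac12)$. So we can fix $y\ne1$ and $\rho\in(0,1/2)$ such that they lie in $[0,1]^3$ for every $S$ whenever $\|x\|_\infty\le\rho$.

The vector with entries $\langle\lambda,u_i'\rangle-3$ vanishes on $S$ and is orthogonal to both $p$ and $v$. It is therefore zero. Hence $\sum_j(u'^\top q)_j/s_j^*=3$ for every $q\in\Delta_K$. By the AM–GM inequality, the maximizers are exactly the $q$ with $u'^\top q=s^*$. These include $p_\pm$.

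For a general $q$, the equation $u'^\top q=s^*$ reads

$$(1-\alpha)s^*=\tfrac12\big(1-\alpha+\langle r,x\rangle,\ 1-\alpha-\langle r,x\rangle,\ 1-\alpha\big).$$

Its first two coordinates force $\langle r,x\rangle=0$. Since $y\ne1$, they then force $\alpha=1$. So every maximizer is safe.

*Step 2: A hidden parity.* Let $b=(b_{ii'})_{i<i'}$ consist of $B=\binom K2$ independent uniform bits, and let $|b|$ be their sum. Set

$$x^b=s_0\mathbf 1+\zeta\sum_{i<i'}b_{ii'}(v_{i'}e_i-v_ie_{i'}),\qquad\kappa=\mathbb E\big[(-1)^{|b|}\varphi'(\langle p,x^b\rangle)\big].$$

Then $\langle v,x^b\rangle=0$. The number $\kappa$ is a mixed finite difference, so

$$\kappa=(-\zeta/2)^B\,\varphi^{(B+1)}(s_0)\prod_{i<i'}\frac{v_{i'}-v_i}K+O(\zeta^{B+1}).$$

The function $\varphi$ is analytic on $(-1,1)$ and is not a polynomial. So we can fix small $s_0$ and $\zeta$ with $\kappa\ne0$ and $\|x^b\|_\infty\le\rho/2$ for all $b$.

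Let $M$ be a large integer and $\tau=M^{-2}$. In environment $\omega$, put $\xi=\omega\operatorname{sign}(\kappa)(-1)^{|b|}$. Draw $n_2,\dots,n_K$ independently and uniformly from $\{1,\dots,M\}$, and put $n_1=\xi-\sum_{i\ge2}n_i$. Let $\mathcal H_\omega$ be the law of $u(x)$, where

$$x=x^b+\tau\sum_i\frac{n_i}{v_i}e_i.$$

Thus $x=x^b+O(1/M)$ and $\langle v,x\rangle=\tau\xi$.

Suppose $S$ omits arms $i$ and $i'$. Flipping both $\omega$ and $b_{ii'}$ preserves $\xi$ and $x_S$. So $\mathcal H_+$ and $\mathcal H_-$ agree on every $k$ rows.

*Step 3: Safe policies lose.* By Taylor's theorem, $p_\omega$ improves on $p$ under $\mathcal H_\omega$ by $\tau(|\kappa|+O(1/M))$ in expectation.

Under the average of $\mathcal H_+$ and $\mathcal H_-$, the sign $\xi$ is uniform and independent of $b$. Delete any one coordinate of $(n_1,\dots,n_K)$. The laws of the remaining coordinates for $\xi=1$ and $\xi=-1$ are within total variation $2/M$. Summing over the $\binom K2$ possible probe sets, the transcript laws given $b$ and $\xi=\pm1$ are within total variation $K^2/M$.

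By (5), a policy that always makes safe choices therefore improves on $p$ by only

$$\tau\,\mathbb E\big[\sigma\xi\,\varphi'(\langle p,x^b\rangle)\big]+O(\tau/M)=O(\tau/M).$$

Fix $M$ so large that $\|x\|_\infty\le\rho$ always holds, and every such policy earns strictly less than the comparators.

*Step 4: Mixing in the decoys.* The laws $\mathcal H_\pm$ produce finitely many pairs $(S,x_S)$. Let $\mathcal C$ be uniform on their decoys, and set

$$\mathcal D_\omega=(1-\nu)\,\mathcal C+\nu\,\mathcal H_\omega,\qquad\nu\in(0,1).$$

These two laws agree on every $k$ rows. Suppose that $\mathsf{gap}\le0$ for every $\nu$, and take optimal policies along a sequence $\nu\to0$.

The comparators are optimal on every decoy. So each of these policies earns at least as much as the comparators on the $\mathcal H$ part. Its expected loss on $\mathcal C$ is at most $\nu/(1-\nu)$.

There are finitely many probing trees on our finite support, and their leaves carry points of the compact set $\Delta_K$. A subsequence therefore converges to a policy that is optimal on every decoy and earns at least as much as the comparators on the $\mathcal H$ part.

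Whenever this policy reads $(S,x_S)$ under $\mathcal H_\pm$, the corresponding decoy leads it to the same leaf. By Step 1, its choice there is safe. This contradicts Step 3. Hence $\mathsf{gap}>0$ for some $\nu$, and Lemma 4 gives linear regret. ∎
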